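# Worst-Case Value-at-Risk of Dynamically Rebalanced Delta-Gamma Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest worst-case Value-at-Risk (VaR) that can be reached by trading stocks and derivatives over $T$ periods, when only the conditional means and covariances of the $n$ underliers are known. Derivative returns follow a fixed delta-gamma model, trading is frictionless, and wealth must stay nonnegative. The admissible portfolios form a compact convex set containing one with a strictly positive, strictly convex payoff. A single convex program yields a least favourable market with at most $n+1$ states. Let $D$ and $V$ be the mean and variance of its optimal log-return, and suppose that $V>0$. We prove that, at any fixed level $\epsilon$, the largest log-wealth that can be secured is $TD+\sqrt{TV}\,\Phi^{-1}(\epsilon)+O(\log^2T)$. One fixed-mix portfolio attains this expansion for all $T$ and $\epsilon$. If every nonnegative quadratic payoff can be bought, the remainder is $\frac12\log T+O(1)$, and the investor secures, up to a bounded factor, as much as one who knows the distribution in the least favourable market. In that case every nonnegative path-dependent payoff of this market also has a robust version at the same price, whose quantiles are preserved up to universal factors in size and level.

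**Key words.** Value-at-Risk, Derivatives, Distributionally Robust Optimization, Growth-Optimal Portfolios, Quantile Hedging

## 1 Introduction

An investor with a long horizon wants to know how much wealth can be secured with probability $1-\epsilon$, and by which trades. If the return distribution is known and the market is complete, the answer is classical. The portfolio of Kelly [9] maximizes the growth rate, and Föllmer and Leukert [6] obtain the best quantile from the Neyman–Pearson lemma.

In practice one may trust only means and covariances. El Ghaoui *et al.* [5] therefore evaluate VaR under the worst distribution with these moments. The normal quantile is then replaced by the much larger multiplier $\sqrt{(1-\epsilon)/\epsilon}$. Zymler, Kuhn and Rustem [17] extend this approach to derivatives. They show that the worst-case VaR of a delta-gamma portfolio, whose return is quadratic in the underliers, can be minimized by semidefinite programming.

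These models have one period, whereas derivative portfolios are rebalanced. Terminal wealth is then a product of adaptively chosen quadratic functions, and the $\mathcal S$-lemma used in [17] no longer applies. The closest multi-period work is by Rujeerapaiboon, Kuhn and Wiesemann. They optimize the worst-case VaR of a quadratic approximation to the growth rate of fixed-mix stock portfolios [14], and they bound the tails of products with given unconditional moments [15].

In this paper we assume that the *conditional* moments are known. We treat compounding exactly and optimize over all solvent adapted strategies in the delta-gamma model. Under Assumption 2.1 below, and outside a degenerate case that we solve separately, our contributions are as follows.

(1) We determine the optimal worst-case quantile of log-wealth up to $O(\log^2T)$ for fixed $\epsilon$. The volatility term carries the *normal* quantile, although the returns may be dependent and heavy-tailed. A fixed-mix portfolio, independent of $T$ and $\epsilon$, is optimal to this accuracy.

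(2) If all nonnegative quadratic payoffs can be bought, we show that every nonnegative path-dependent payoff of an explicit multinomial market has a distributionally robust version at the same price. Its quantiles deteriorate only by factors in size and level that do not depend on the horizon or the market.

(3) Under the same completeness condition and for fixed $\epsilon$, we determine the optimal quantile of wealth up to a factor that is bounded in $T$. Thus, in the worst case, being told that returns are independent, and being told their distribution, is worth only a bounded factor over the entire horizon.

Several ingredients have precedents. Least favourable pairs go back to Huber and Strassen [8]. That a robust growth rate or error exponent equals a minimal relative entropy is known in other settings [4, 7]. For $n=1$, the minimal relative entropy for given means and variances was found by Nishiyama and Sason [13]. Our matrix formula is a variant of the Belavkin–Staszewski entropy [1], and our multinomial market parallels Matsumoto's reverse test [11]. For a known distribution, the three-term expansion is due to Strassen [16]. To our knowledge, its persistence under adaptive moment ambiguity and the transfer result (2) are new.

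**Notation.** We write $\langle\mathbf A,\mathbf B\rangle=\mathrm{Tr}(\mathbf{AB})$ for symmetric matrices and $\succcurlyeq$ for the semidefinite order. Random variables carry tildes. The standard normal distribution function is $\Phi$. For $\boldsymbol\xi\in\mathbb R^n$ we put $\boldsymbol x=(\boldsymbol\xi,1)$, and $\boldsymbol e$ is the last unit vector of $\mathbb R^{n+1}$. Positive constants $c,C$ may change from line to line. They may depend on the market and on $\epsilon$, but never on time or on the unknown distribution.

## 2 Multi-Period Worst-Case VaR Optimization

### 2.1 Delta-Gamma Portfolio Model

Let $\tilde{\boldsymbol\xi}_t\in\mathbb R^n$ be the returns of the underliers in period $t$. As in [17], a portfolio $\boldsymbol w$ from a polyhedron $\mathcal W$ has gross return
$$1+\theta(\boldsymbol w)+\boldsymbol\Delta(\boldsymbol w)^\top\boldsymbol\xi+\tfrac12\boldsymbol\xi^\top\boldsymbol\Gamma(\boldsymbol w)\boldsymbol\xi=\boldsymbol x^\top\mathbf A(\boldsymbol w)\boldsymbol x ,$$
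where the greeks are linear in $\boldsymbol w$. We take this model as exact, with the same greeks in each period. It describes stocks and one-period variance and covariance swaps exactly, and rolled option positions approximately.

Since VaR ignores the size of rare losses, we require the gross return to be nonnegative for all $\boldsymbol\xi$. The admissible portfolios are thus described by the convex set
$$\mathcal K=\{\mathbf A(\boldsymbol w):\boldsymbol w\in\mathcal W,\ \mathbf A(\boldsymbol w)\succcurlyeq\mathbf 0\}.$$

**Assumption 2.1** *The set $\mathcal K$ is compact and contains a positive definite matrix.*

This assumption is in force throughout. Compactness excludes arbitrage of unlimited size. The second condition holds if cash can be combined with small positions in a positive-gamma option on each underlier.

### 2.2 Worst-Case VaR Model

Fix a mean vector $\boldsymbol\mu$ and a covariance matrix $\boldsymbol\Sigma\succ\mathbf 0$. Let $\mathcal P_T$ contain all distributions of $(\tilde{\boldsymbol\xi}_1,\dots,\tilde{\boldsymbol\xi}_T)$ with
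$$\mathbb E\big[\tilde{\boldsymbol x}_t\tilde{\boldsymbol x}_t^\top\mid\tilde{\boldsymbol\xi}_1,\dots,\tilde{\boldsymbol\xi}_{t-1}\big]=\boldsymbol\Omega=\begin{bmatrix}\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^\top&\boldsymbol\mu\\ \boldsymbol\mu^\top&1\end{bmatrix}\quad\text{for all }t .$$
A *strategy* selects $\mathbf A_t\in\mathcal K$ as a Borel function of the earlier returns. Unit initial wealth grows to $\tilde W_T=\prod_t\tilde{\boldsymbol x}_t^\top\mathbf A_t\tilde{\boldsymbol x}_t$. We study
$$G_T(\epsilon)=\sup\Big\{g:\ \sup_{\mathbb P\in\mathcal P_T}\mathbb P\{\tilde W_T<g\}\le\epsilon\ \text{ for some strategy}\Big\},\qquad\epsilon\in(0,1).$$
The optimal worst-case VaR of the loss $1-\tilde W_T$ is $1-G_T(\epsilon)$.

**Remark 2.1 (Stochastic Volatility)** Let a one-period law have moment matrix $\boldsymbol\Omega'\preccurlyeq\boldsymbol\Omega$. Mix it, with weight $\eta$, with the Gaussian law whose moment matrix is $\boldsymbol\Omega'+(\boldsymbol\Omega-\boldsymbol\Omega')/\eta$. The mixture has moment matrix $\boldsymbol\Omega$. Doing so in every period retains at least a fraction $(1-\eta)^T$ of the probability of each event. Hence all worst-case probabilities remain unchanged if $\boldsymbol\Sigma$ is only an upper bound on the conditional covariances.

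## 3 The Least Favourable Market

The pricing matrices compatible with $\mathcal K$ form the set
$$\mathcal K^\circ=\{\boldsymbol\Pi\succcurlyeq\mathbf 0:\langle\mathbf A,\boldsymbol\Pi\rangle\le1\ \ \forall\mathbf A\in\mathcal K\},$$
which is compact and convex and contains a positive definite matrix. Put $\mathbf R(\boldsymbol\Pi)=\boldsymbol\Omega^{-1/2}\boldsymbol\Pi\boldsymbol\Omega^{-1/2}$, and note that $\boldsymbol v=\boldsymbol\Omega^{1/2}\boldsymbol e$ is a unit vector. Consider the problem
$$D=\min_{\boldsymbol\Pi\in\mathcal K^\circ}\ -\boldsymbol v^\top\log\big(\mathbf R(\boldsymbol\Pi)\big)\,\boldsymbol v. \tag{1}$$
We read the objective as $\sup_{\eta>0}-\boldsymbol v^\top\log(\mathbf R+\eta\mathbf I)\boldsymbol v$, so it is lower semicontinuous. It is convex and nonincreasing because the matrix logarithm is concave and monotone in the semidefinite order [2, Chapter V]. Fix a minimizer $\boldsymbol\Pi^*$.

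Write $\boldsymbol v=\boldsymbol v_1+\dots+\boldsymbol v_J$, where the $\boldsymbol v_j\ne\mathbf 0$ are eigenvectors of $\mathbf R(\boldsymbol\Pi^*)$ with distinct eigenvalues $r_j$. Then $J\le n+1$, and all $r_j$ are positive because $D$ is finite. Define
$$p_j=\|\boldsymbol v_j\|^2,\qquad q_j=r_jp_j,\qquad z_j=\log(p_j/q_j),\qquad V=\sum_jp_j(z_j-D)^2 .$$
We have $\sum_jp_j=1$ and $\sum_jp_jz_j=D$. Finally, define scenarios and affine functions by
$$\boldsymbol x^{(j)}=(\boldsymbol\xi^{(j)},1)=\boldsymbol\Omega^{1/2}\boldsymbol v_j/p_j,\qquad\ell_j(\boldsymbol\xi)=\boldsymbol v_j^\top\boldsymbol\Omega^{-1/2}\boldsymbol x .$$
The last coordinate of $\boldsymbol x^{(j)}$ is indeed $\boldsymbol v^\top\boldsymbol v_j/p_j=1$.

**Lemma 3.1** *The following statements hold.*

*(i) We have $\sum_j\ell_j\equiv1$. Moreover, $\ell_i(\boldsymbol\xi^{(j)})$ equals $1$ if $i=j$ and $0$ otherwise.*

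*(ii) For each $\boldsymbol u\in\mathbb R^J$ we have $(\sum_ju_j\ell_j(\boldsymbol\xi))^2=\boldsymbol x^\top\mathbf A\boldsymbol x$, where*
$$\mathbf A\succcurlyeq\mathbf 0,\qquad\langle\mathbf A,\boldsymbol\Omega\rangle=\sum_jp_ju_j^2,\qquad\langle\mathbf A,\boldsymbol\Pi^*\rangle=\sum_jq_ju_j^2 .$$

*(iii) We have $\sum_jp_j\boldsymbol x^{(j)}\boldsymbol x^{(j)\top}\preccurlyeq\boldsymbol\Omega$ and $\sum_jq_j\boldsymbol x^{(j)}\boldsymbol x^{(j)\top}\preccurlyeq\boldsymbol\Pi^*$.*

**Proof:** We have $\sum_j\ell_j=\boldsymbol e^\top\boldsymbol x=1$. The rest of (i) and (ii) follows from the orthogonality of the $\boldsymbol v_j$, with $\mathbf A=\boldsymbol b\boldsymbol b^\top$ and $\boldsymbol b=\boldsymbol\Omega^{-1/2}\sum_ju_j\boldsymbol v_j$. Statement (iii) is equivalent to $\sum_j\boldsymbol v_j\boldsymbol v_j^\top/p_j\preccurlyeq\mathbf I$ and $\sum_jr_j\boldsymbol v_j\boldsymbol v_j^\top/p_j\preccurlyeq\mathbf R(\boldsymbol\Pi^*)$, which hold by the spectral theorem. ∎

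The *least favourable market* is the tree of paths $\omega\in\{1,\dots,J\}^T$ with probabilities $p(\omega)=\prod_tp_{\omega_t}$ and state prices $q(\omega)=\prod_tq_{\omega_t}$. An investor who knows this distribution and may buy any nonnegative claim on the tree can secure exactly
$$G_T^*(\epsilon)=\max\{1/q(B):\ B\text{ a set of paths},\ p(B)\ge1-\epsilon\}.$$

Let $\tilde S_k=z_{\omega_1}+\dots+z_{\omega_k}$, and let $F_k^*$ be its distribution function under $p$. If $V>0$, the Berry–Esseen theorem gives, for all $k\ge1$, all $y$ and all intervals $I$,
$$\Big|F_k^*(y)-\Phi\Big(\frac{y-kD}{\sqrt{kV}}\Big)\Big|\le\frac C{\sqrt k},\qquad p\{\tilde S_k\in I\}\le\frac{C(1+|I|)}{\sqrt k}. \tag{2}$$
We abbreviate
$$\gamma_T(\epsilon)=TD+\sqrt{TV}\,\Phi^{-1}(\epsilon).$$

**Theorem 3.1** *For each $T$ and $\epsilon$ there is a $\mathbb P\in\mathcal P_T$ with i.i.d. returns under which $\mathbb P\{\tilde W_T<g\}\le\epsilon$ implies $g\le G_T^*(\epsilon)$, for every strategy. In particular, $G_T(\epsilon)\le G_T^*(\epsilon)$. If $V>0$, then*
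$$\log G_T^*(\epsilon)\le\gamma_T(\epsilon)+\tfrac12\log T+C .$$

**Proof:** By Lemma 3.1(iii), Remark 2.1 applies to the law with mass $p_j$ at $\boldsymbol\xi^{(j)}$. Let $\mathbb P$ be the $T$-fold product of the resulting mixture. Suppose that $\mathbb P\{\tilde W_T<g\}\le\epsilon$, and let $B$ be the set of tree paths on which $W_T\ge g$. Then $(1-\eta)^T(1-p(B))\le\epsilon$. There are finitely many sets of paths, so for $\eta$ small enough, independently of the strategy, this implies $p(B)\ge1-\epsilon$.

Lemma 3.1(iii) also gives $\sum_jq_j\boldsymbol x^{(j)\top}\mathbf A\boldsymbol x^{(j)}\le1$ for all $\mathbf A\in\mathcal K$. By induction, $\sum_\omega q(\omega)W_T(\omega)\le1$. Hence $g\le1/q(B)\le G_T^*(\epsilon)$.

For the last claim we may assume that $T$ is large. By (2), $y=\gamma_T(\epsilon)+C$ satisfies $F_T^*(y)\ge\epsilon+T^{-1/2}$ for a suitable $C$. As $q(\omega)=p(\omega)e^{-S_T(\omega)}$, every $B$ with $p(B)\ge1-\epsilon$ obeys
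$$q(B)\ge e^{-y}p\big(B\cap\{\tilde S_T\le y\}\big)\ge e^{-y}T^{-1/2}.\qquad∎$$

The rest of the paper shows how closely this bound can be approached without knowing the distribution.

## 4 Worst-Case VaR of a Fixed-Mix Portfolio

Define the nonnegative quadratic payoff
$$X(\boldsymbol\xi)=\int_0^\infty\Big(\sum_j\frac{\ell_j(\boldsymbol\xi)}{\lambda+r_j}\Big)^2d\lambda=\sum_{i,j}\frac{\log r_i-\log r_j}{r_i-r_j}\,\ell_i(\boldsymbol\xi)\ell_j(\boldsymbol\xi), \tag{3}$$
where the quotient means $1/r_j$ for $i=j$. In scenario $j$ it pays $p_j/q_j$, as does the Kelly portfolio of the tree. The off-diagonal terms determine how it behaves outside the tree.

**Lemma 4.1** *There is an $\mathbf A^*\in\mathcal K$ with $\boldsymbol x^\top\mathbf A^*\boldsymbol x\ge X(\boldsymbol\xi)$ for all $\boldsymbol\xi$.*

**Proof:** See Appendix B.

The matrix $\boldsymbol\Omega$ does not determine the variance of $\log X$, and an adversary who can adapt this variance to the past could distort the quantiles of log-wealth. The next lemma shows that any such change must be paid for with a higher mean.

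**Lemma 4.2** *There is a bounded Borel function $h\le\log X$ such that every $\mathbb P\in\mathcal P_1$ satisfies*
$$d:=\mathbb E[h(\tilde{\boldsymbol\xi})]-D\ge0\qquad\text{and}\qquad\big|\mathbb E[(h(\tilde{\boldsymbol\xi})-D)^2]-V\big|\le C\sqrt d .$$

**Proof:** See Appendix B.

**Theorem 4.1** *Suppose that Assumption 2.1 holds and $V>0$, and fix $\epsilon\in(0,1)$. For all $T\ge2$,*
$$\gamma_T(\epsilon)-C\log^2T\ \le\ \log G_T(\epsilon)\ \le\ \gamma_T(\epsilon)+\tfrac12\log T+C .$$
*The lower bound is attained by holding $\mathbf A^*$ in every period. This portfolio depends neither on $T$ nor on $\epsilon$.*

**Proof:** The upper bound is Theorem 3.1. Under the fixed-mix strategy, $\log\tilde W_T\ge TD+\sum_t\tilde U_t$ with $\tilde U_t=h(\tilde{\boldsymbol\xi}_t)-D$. Lemma 4.2, applied to the conditional laws, shows that the $\tilde U_t$ satisfy the hypotheses of Lemma A.1. Therefore
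$$\sup_{\mathbb P\in\mathcal P_T}\mathbb P\{\log\tilde W_T\le TD+y\}\le\Phi\Big(\frac y{\sqrt{TV}}\Big)+\frac{C\log^2T}{\sqrt T}\qquad\forall y .$$
For large $T$ and a suitable constant $C'$, the right side is at most $\epsilon$ at $y=\sqrt{TV}\Phi^{-1}(\epsilon)-C'\log^2T$. Since $h$ is bounded, the remaining horizons are covered by enlarging the constant. ∎

**Remark 4.1 (The Degenerate Case)** If $V=0$, then $J=1$ and $X\equiv e^D$. Lemma 4.1 and Theorem 3.1 then give $G_T(\epsilon)=e^{TD}$ exactly.

**Example 4.1** *Consider cash with zero interest, one stock, and the payoff $\xi^2$ at price $0.0025$, without position limits. Let $\mathbb E[\tilde\xi]=0.005$ and $\mathbb E[\tilde\xi^2]=0.0015625$. The least favourable market has two scenarios, a gain of $1.25\%$ and a crash of $20\%$. Their probabilities are $(82/85,\,3/85)$ and their prices are $(80/85,\,5/85)$. One finds $D\approx0.0058$, $\sqrt V\approx0.099$ and*
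$$X(\xi)\approx0.996+2.31\,\xi+1.66\,\xi^2 .$$
*The investor levers the stock and buys variance, although variance costs more than its expected payoff. The gross return never falls below $0.19$. By Lemma 4.2, the expected log-return is at least $D$ under every distribution with the given moments.*

## 5 Worst-Case VaR in Delta-Gamma Complete Markets

We call the market *delta-gamma complete* if
$$\mathcal K=\{\mathbf A\succcurlyeq\mathbf 0:\langle\mathbf A,\boldsymbol\Pi\rangle=1\}\quad\text{for some }\boldsymbol\Pi\succ\mathbf 0 .$$
This is the case if the instruments span all quadratic payoffs, are free of arbitrage, and are subject to no position limits. For $n=1$, cash, the stock and one option with nonzero gamma suffice.

Here $\mathcal K^\circ$ consists of the matrices between $\mathbf 0$ and $\boldsymbol\Pi$, and we take $\boldsymbol\Pi^*=\boldsymbol\Pi$. In each period the investor may buy any nonnegative quadratic payoff $\boldsymbol x^\top\mathbf A\boldsymbol x$ whose price $\langle\mathbf A,\boldsymbol\Pi\rangle$ does not exceed current wealth. Any surplus is placed in a fixed admissible portfolio and ignored.

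### 5.1 Path-Dependent Payoffs

The next result involves no asymptotics and no unspecified constants.

**Theorem 5.1** *Let the market be delta-gamma complete, and let $g\ge0$ be any payoff on the tree with $\sum_\omega q(\omega)g(\omega)=1$. There is a strategy such that, simultaneously for all $\tau>0$ and $\beta\in(0,1)$,*
$$\sup_{\mathbb P\in\mathcal P_T}\mathbb P\{\tilde W_T<\beta^2\tau\}\le\frac{p\{g<\tau\}}{(1-\beta)^2}. \tag{4}$$
*In particular, for all $n$, $T$ and $\epsilon$,*
$$\tfrac14\,G_T^*(\epsilon/4)\ \le\ G_T(\epsilon)\ \le\ G_T^*(\epsilon). \tag{5}$$

**Proof:** We use multi-affine interpolation, a device familiar from invariance principles [12]. For a function $u$ on the tree, put
$$\hat u(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)=\sum_\omega u(\omega)\prod_{t=1}^T\ell_{\omega_t}(\boldsymbol\xi_t).$$
The interpolant of the constant $1$ is $1$. Applying Lemma 3.1(ii) conditionally in periods $T,T-1,\dots,1$ gives
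$$\mathbb E[\hat u^2]=\sum_\omega p(\omega)u(\omega)^2\qquad\forall\,\mathbb P\in\mathcal P_T. \tag{6}$$

The payoff $\hat u^2$ can be replicated. Split each path into its first $t$ steps $\omega'$ and its remaining steps $\omega''$, and put
$$M_t=\sum_{\omega''}q(\omega'')\Big(\sum_{\omega'}u(\omega',\omega'')\prod_{i\le t}\ell_{\omega'_i}(\boldsymbol\xi_i)\Big)^2 .$$
Given the past, $M_t$ is a nonnegative quadratic function of $\boldsymbol\xi_t$, and its price is $M_{t-1}$ by Lemma 3.1(ii). Thus $M_T=\hat u^2$ is attainable from the initial wealth $M_0=\sum_\omega q(\omega)u(\omega)^2$.

Let $u_s$ be the indicator of $\{g>s\}$, and buy $\tilde W_T=\int_0^\infty\hat u_s^2\,ds$. This is a finite positive combination of such squares, with price $\int_0^\infty q\{g>s\}\,ds=1$. Put $\tilde Z=\int_0^\tau(1-\hat u_s)^2ds$. By (6),
$$\mathbb E[\tilde Z]=\int_0^\tau p\{g\le s\}\,ds\le\tau\,p\{g<\tau\}.$$
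The triangle inequality in $L^2(0,\tau)$ gives $\sqrt\tau\le\tilde W_T^{1/2}+\tilde Z^{1/2}$. So $\tilde W_T<\beta^2\tau$ implies $\tilde Z>(1-\beta)^2\tau$, and (4) follows from Markov's inequality.

For (5), let $B$ attain $G_T^*(\epsilon/4)$, and take $g=\mathbf 1_B/q(B)$, $\tau=1/q(B)$ and $\beta=1/2$. The upper bound is Theorem 3.1. ∎

### 5.2 The Price of Ambiguity

Replacing $\epsilon$ by $\epsilon/4$ changes $\gamma_T(\epsilon)$ by an amount of order $\sqrt T$, and the fixed-mix portfolio leaves a gap of order $\log^2T$. The following theorem removes both losses.

**Theorem 5.2** *Let the market be delta-gamma complete with $V>0$, and fix $\epsilon\in(0,1)$. Then*
$$\log G_T(\epsilon)=TD+\sqrt{TV}\,\Phi^{-1}(\epsilon)+\tfrac12\log T+O(1).$$
*Moreover, there is a constant $C$, depending only on $\boldsymbol\Omega$, $\boldsymbol\Pi$ and $\epsilon$, such that*
$$G_T(\epsilon)\le G_T^*(\epsilon)\le C\,G_T(\epsilon)\qquad\text{for all }T.$$

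**Proof:** See Appendix B.

The proof bounds the shortfall probability by a penalty function of current wealth, which can be propagated backwards in time without loss. This penalty must exceed one at zero wealth, which is the source of the factor $(1-\beta)^{-2}$ in (4). We trim the excess whenever the remaining horizon doubles, and we show that the costs of all trimmings are summable.

**Remark 5.1 (The Role of Completeness)** The term $\frac12\log T$ is not available for every $\mathcal K$. Suppose that $\mathcal K=\{\mathbf A^*\}$. In scenario $j$ this portfolio pays at least $p_j/q_j$, and its tree price is at most one, so it pays exactly $p_j/q_j$. Thus $\log\tilde W_T=\tilde S_T$ on the tree. Remark 2.1 and (2) then give $\log G_T(\epsilon)\le\gamma_T(\epsilon)+C$.

## 6 Conclusions

In the frictionless delta-gamma model with known conditional moments and nonnegative wealth, long-horizon worst-case VaR optimization reduces to the convex program (1) and one eigenvalue decomposition. The resulting tree has at most $n+1$ branches and determines both the growth rate and the volatility term. A fixed-mix derivative portfolio attains both. In a delta-gamma complete market, dynamic trading recovers the optimal quantile of the tree up to a bounded factor.

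We have not identified this factor, and our bound on it depends on the market and on $\epsilon$. For incomplete markets the exact order of the remainder in Theorem 4.1 is open. Transaction costs, errors in the moments and errors of the delta-gamma approximation are outside the model.

## References

[1] V. Belavkin and P. Staszewski. C\*-algebraic generalization of relative entropy and entropy. *Annales de l'Institut Henri Poincaré A*, 37(1):51–58, 1982.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Annals of Probability*, 10(3):672–688, 1982.

[4] F. Brandão, A. Harrow, J. Lee, and Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Transactions on Information Theory*, 66(8):5037–5054, 2020.

[5] L. El Ghaoui, M. Oks, and F. Oustry. Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research*, 51(4):543–556, 2003.

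[6] H. Föllmer and P. Leukert. Quantile hedging. *Finance and Stochastics*, 3(3):251–273, 1999.

[7] P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society B*, 86(5):1091–1128, 2024.

[8] P. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1(2):251–263, 1973.

[9] J. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

[10] F. Kraus. Über konvexe Matrixfunktionen. *Mathematische Zeitschrift*, 41:18–42, 1936.

[11] K. Matsumoto. A new quantum version of $f$-divergence. arXiv:1311.4722, 2013.

[12] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171(1):295–341, 2010.

[13] T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22(5):563, 2020.

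[14] N. Rujeerapaiboon, D. Kuhn, and W. Wiesemann. Robust growth-optimal portfolios. *Management Science*, 62(7):2090–2109, 2016.

[15] N. Rujeerapaiboon, D. Kuhn, and W. Wiesemann. Chebyshev inequalities for products of random variables. *Mathematics of Operations Research*, 43(3):887–918, 2018.

[16] V. Strassen. Asymptotische Abschätzungen in Shannons Informationstheorie. In *Transactions of the Third Prague Conference on Information Theory*, pages 689–723, 1962.

[17] S. Zymler, D. Kuhn, and B. Rustem. Worst-case value at risk of nonlinear portfolios. *Management Science*, 59(1):172–188, 2013.

## A A One-Sided Normal Approximation

The proof of the following lemma uses Lindeberg's replacement method, as do the martingale estimates in [3]. Here a favourable drift compensates for an uncontrolled variance.

**Lemma A.1** *Let $V,K>0$. Let $\tilde U_1,\dots,\tilde U_T$ be adapted to a filtration $(\mathcal F_t)$ and satisfy*
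$$|\tilde U_t|\le K,\qquad d_t:=\mathbb E[\tilde U_t\mid\mathcal F_{t-1}]\ge0,\qquad\big|\mathbb E[\tilde U_t^2\mid\mathcal F_{t-1}]-V\big|\le K\sqrt{d_t}.$$
*There is a constant $C$, depending only on $V$ and $K$, such that for all $T\ge2$ and all $y$,*
$$\mathbb P\Big\{\sum_t\tilde U_t\le y\Big\}\le\Phi\Big(\frac y{\sqrt{TV}}\Big)+\frac{C\log^2T}{\sqrt T}.$$

**Proof:** We may assume that $T$ is large. Put $L=\log T$ and $f_s(y)=\Phi(-y/\sqrt{sV})$, so that $\partial_sf_s=\frac V2f_s''$. Let $\tilde U$ have the conditional law of one increment, with mean $d$. We claim that, for some constant $C_1$, all $s\ge L^2$ and all $y$,
$$\mathbb E[f_s(y+\tilde U)]\le f_{s+1}(y-C_1L/s)+T^{-2}. \tag{7}$$

If $y>3\sqrt{LsV}$, the left side is at most $\Phi(-2\sqrt L)\le T^{-2}$. If $y<-3\sqrt{LsV}$, the right side is at least one.

In the remaining case put $\rho=-f_s'(y)>0$. For $|y'-y|\le K+1$ and $s\le s'\le s+1$, the formulas for the Gaussian density and its derivatives give
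$$-f_{s'}'(y')\ge c\rho,\qquad|f_{s'}^{(i)}(y')|\le C\rho\,(L/s)^{(i-1)/2}\quad(i=2,3,4).$$
Taylor expansion, first in $y$ and then in $s$, yields
$$\begin{aligned}\mathbb E[f_s(y+\tilde U)]&\le f_s(y)+\tfrac V2f_s''(y)+\rho\big(-d+C\sqrt{dL/s}+CL/s\big)\\&\le f_{s+1}(y)+C\rho L/s .\end{aligned}$$
The second step also uses $-d+C\sqrt{dL/s}\le C^2L/(4s)$. Choose $C_1$ large. For large $T$ we have $C_1L/s\le1$, so the lower bound on $-f'_{s+1}$ gives (7).

Apply (7) to the increments in reverse order, with $s=L^2,L^2+1,\dots$. The shifts add up to at most $CL^2$. Hence, for all $y'$,
$$\mathbb E\Big[f_{L^2}\Big(\sum_t\tilde U_t-y'\Big)\Big]\le\Phi\Big(\frac{y'+CL^2}{\sqrt{(T+L^2)V}}\Big)+\frac1T .$$
Take $y'=y+2\sqrt{L^3V}$. On the event $\{\sum_t\tilde U_t\le y\}$ the integrand is at least $1-T^{-2}$. The right side differs from $\Phi(y/\sqrt{TV})$ by at most $CL^2/\sqrt T$, uniformly in $y$. ∎

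## B Proofs

**Proof of Lemma 4.1** For $\boldsymbol\Pi\succ\mathbf 0$ or $\boldsymbol\Pi=\boldsymbol\Pi^*$, write $\mathbf R=\mathbf R(\boldsymbol\Pi)$ and
$$\mathbf X(\boldsymbol\Pi)=\boldsymbol\Omega^{-1/2}\int_0^\infty(\lambda\mathbf I+\mathbf R)^{-1}\boldsymbol v\boldsymbol v^\top(\lambda\mathbf I+\mathbf R)^{-1}d\lambda\ \boldsymbol\Omega^{-1/2}.$$
Then $X(\boldsymbol\xi)=\boldsymbol x^\top\mathbf X(\boldsymbol\Pi^*)\boldsymbol x$. At $\boldsymbol\Pi\succ\mathbf 0$, the representation
$$\log\mathbf R=\int_0^\infty\big((\lambda+1)^{-1}\mathbf I-(\lambda\mathbf I+\mathbf R)^{-1}\big)d\lambda$$
shows that the objective of (1) has gradient $-\mathbf X(\boldsymbol\Pi)$. Moreover, $\langle\mathbf X(\boldsymbol\Pi),\boldsymbol\Pi\rangle=1$, because $\int_0^\infty r(\lambda+r)^{-2}d\lambda=1$ for $r>0$.

Take a positive definite $\boldsymbol\Pi\in\mathcal K^\circ$ and put $\boldsymbol\Pi_t=(1-t)\boldsymbol\Pi^*+t\boldsymbol\Pi$. Along this segment the objective is convex and minimal at $t=0$. Its derivative is therefore nonnegative for $t\in(0,1)$, which gives
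$$\langle\mathbf X(\boldsymbol\Pi_t),\boldsymbol\Pi\rangle=1+(1-t)\langle\mathbf X(\boldsymbol\Pi_t),\boldsymbol\Pi-\boldsymbol\Pi^*\rangle\le1 .$$
Letting $t\downarrow0$, Fatou's lemma yields $\langle\mathbf X(\boldsymbol\Pi^*),\boldsymbol\Pi\rangle\le1$. The positive definite matrices are dense in $\mathcal K^\circ$, so this holds on all of $\mathcal K^\circ$.

Suppose that $\mathbf X(\boldsymbol\Pi^*)$ lies outside the closed convex set $\{\mathbf A-\mathbf B:\mathbf A\in\mathcal K,\ \mathbf B\succcurlyeq\mathbf 0\}$. Separation gives a nonzero $\boldsymbol\Pi\succcurlyeq\mathbf 0$ with
$$\langle\mathbf X(\boldsymbol\Pi^*),\boldsymbol\Pi\rangle>\max_{\mathbf A\in\mathcal K}\langle\mathbf A,\boldsymbol\Pi\rangle .$$
The maximum is positive by Assumption 2.1, so we may scale it to one. Then $\boldsymbol\Pi\in\mathcal K^\circ$, a contradiction. ∎

**Proof of Lemma 4.2** Write $\boldsymbol\ell=(\ell_1,\dots,\ell_J)$ and $u_\lambda=\sum_j\ell_j/(\lambda+r_j)$. For $r>0$ define
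$$H(\boldsymbol\xi,r)=\int_0^\infty\Big(\sum_j\frac{(r-r_j)\ell_j}{\lambda+r_j}\Big)^2\frac{d\lambda}{\lambda+r}=\int_0^\infty\frac{\big((\lambda+r)u_\lambda-1\big)^2}{\lambda+r}\,d\lambda .$$
This quadratic form is built from the second divided differences of $-\log$, as in the theory of Kraus [10]. Expanding the second expression gives
$$H(\boldsymbol\xi,r)-H(\boldsymbol\xi,1)=(r-1)X(\boldsymbol\xi)-\log r. \tag{8}$$

The functions $\lambda\mapsto1/(\lambda+r_j)$ are linearly independent, so $c\|\boldsymbol\ell\|^2\le X\le C\|\boldsymbol\ell\|^2$. Also $\|\boldsymbol\ell\|^2\ge1/J$, because $\sum_j\ell_j=1$. From now on put $r=1/X(\boldsymbol\xi)$, which is at most some constant $\bar r$, and put $H=H(\boldsymbol\xi,r)$. Replacing the weight $1/(\lambda+r)$ by $1/(\lambda+\bar r)$ and using linear independence again, we get
$$H\ge c\sum_j(r-r_j)^2\ell_j^2. \tag{9}$$

By (8), $\log X=Y+H$, where $Y=X-1-H(\cdot,1)$. Since $1=(\sum_j\ell_j)^2$, the function $Y$ is a quadratic form in $\boldsymbol\ell$. Lemma 3.1(i), (ii) and polarization give $\mathbb E[Y]=\sum_jp_jY(\boldsymbol\xi^{(j)})$. At $\boldsymbol\xi^{(j)}$ we have $r=r_j$ and $H=0$, so $Y=z_j$. Consequently,
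$$\mathbb E[\log X]=D+\mathbb E[H]\qquad\forall\,\mathbb P\in\mathcal P_1. \tag{10}$$

Let $h=\min\{\log X,b\}$ with $b\ge\log2+\max_jz_j$. Where $\log X>b$, we have $r\le\frac12\min_jr_j$. There (9) gives
$$H\ge cX\ge ce^b(\log X-b),$$
with $c$ independent of $b$. Fix $b$ so large that $ce^b\ge2$. Then $h$ is bounded and $h\ge\log X-H/2$ everywhere. By (10), $d\ge\mathbb E[H]/2\ge0$.

Finally, $(h-D)^2=\psi(r)$ for a bounded Lipschitz function $\psi$ on $(0,\bar r]$ with $\psi(r_j)=(z_j-D)^2$. Using $1=(\sum_j\ell_j)^2$ once more,
$$\psi(r)-\sum_j\psi(r_j)\ell_j^2=\sum_j\big(\psi(r)-\psi(r_j)\big)\ell_j^2+\psi(r)\sum_{i\ne j}\ell_i\ell_j .$$
For $i\ne j$ we have $1\le(|r-r_i|+|r-r_j|)/|r_i-r_j|$. By (9), the right side is therefore at most $C\|\boldsymbol\ell\|\sqrt H$ in absolute value. Since $\mathbb E[\ell_j^2]=p_j$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[(h-D)^2]-V\big|\le C\sqrt{\mathbb E[H]}\le C\sqrt{2d}.\qquad∎$$

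**Proof of Theorem 5.2** By Theorem 3.1, it suffices to show that
$$\log G_T(\epsilon)\ge\gamma_T(\epsilon)+\tfrac12\log T-C \tag{11}$$
for large $T$. The finitely many other horizons are covered because $0<G_T(\epsilon)\le G_T^*(\epsilon)<\infty$. We normalize the target wealth to one and let the initial wealth $w\ge0$ vary.

A *ledger* is a finite list of entries $(a_i,y_i)$ with $a_i>0$. We identify it with the measure $m$ that puts mass $a_i$ at $y_i\in\mathbb R$, and we define
$$\Psi_m(w)=\min_{\boldsymbol u}\Big\{\sum_ia_i(1-u_i)^2:\ \sum_ia_ie^{-y_i}u_i^2\le w\Big\}.$$
We call the two sums the *penalty* and the *cost* of $\boldsymbol u$. By Jensen's inequality, splitting or merging entries at the same location does not change $\Psi_m$. The minimizer is unique and continuous in $w$, so the strategies below are Borel.

We say that $m$ *certifies $k$ periods* if there is a strategy, Borel also in $w$, with
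$$\mathbb P\{\tilde W_k<1\}\le\Psi_m(w)\qquad\text{for all }w\ge0\text{ and }\mathbb P\in\mathcal P_k.$$
The ledger with the single entry $(4,0)$ certifies zero periods, since it has $\Psi_m(w)=(2-\sqrt w)_+^2$.

*Step 1: Propagation.* Let $\sigma$ put mass $p_j$ at $z_j$. We claim that if $m$ certifies $k$ periods, then the convolution $m*\sigma$ certifies $k+1$ periods.

The entries of $m*\sigma$ are $(a_ip_j,\,y_i+z_j)$. Let $(u_{ij})$ attain $\Psi_{m*\sigma}(w)$ and put $\hat u_i=\sum_ju_{ij}\ell_j$. In the first period, buy
$$W(\boldsymbol\xi)=\sum_ia_ie^{-y_i}\hat u_i(\boldsymbol\xi)^2 .$$
By Lemma 3.1(ii) and $q_j=p_je^{-z_j}$, its price is the cost of $(u_{ij})$, which is at most $w$. The vector $(\hat u_i(\boldsymbol\xi))_i$ is feasible for $\Psi_m(W(\boldsymbol\xi))$, so
$$\mathbb E[\Psi_m(W)]\le\sum_ia_i\,\mathbb E[(1-\hat u_i)^2]=\sum_{i,j}a_ip_j(1-u_{ij})^2=\Psi_{m*\sigma}(w).$$
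Then continue with the $k$-period strategy. The conditional law of the remaining returns belongs to $\mathcal P_k$ almost surely, which proves the claim.

*Step 2: Trimming.* Let $m$ certify $k$ periods and have total mass $a\in(1+\delta,4]$, where $0<\delta\le1$. Split $m=m_-+m_+$ at a point $y^*$, so that $m_-$ has mass $1+\delta$ and lives on $(-\infty,y^*]$, while $m_+$ lives on $[y^*,\infty)$. Put $b=\log(24/\delta^3)$. Let $m'$ be the image of $m_-$ under
$$y\mapsto\min\{y,\,y^*-b\}-\log(1+\delta).$$
We claim that $m'$ also certifies $k$ periods. As probabilities never exceed one, it suffices to show that $\Psi_{m'}(w)<1$ implies $\Psi_m(w)\le\Psi_{m'}(w)$.

Index $m'$ by the entries $(a_i,y_i)$ of $m_-$, and let $\boldsymbol u$ attain $\Psi_{m'}(w)<1$. Then $2\sum_ia_iu_i>\delta$, so $\sum_ia_iu_i^2\ge\delta^2/8$ by the Cauchy–Schwarz inequality. The cost constraint for $m'$ now gives
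$$\sum_ia_ie^{-y_i}u_i^2\le\frac w{1+\delta}\qquad\text{and}\qquad\frac{3e^{-y^*}}\delta=e^{b-y^*}\frac{\delta^2}8\le\frac w{1+\delta}.$$
Extend $\boldsymbol u$ by the value one on $m_+$. This adds no penalty. Since $m_+$ has mass at most $3$, it adds a cost of at most $3e^{-y^*}\le\delta w/(1+\delta)$. The extended vector is thus feasible for $\Psi_m(w)$, which proves the claim.

*Step 3: The total effect of trimming.* Start from the entry $(4,0)$ and propagate $T$ times. After the $k$th propagation, for each $k\in\{1,2,4,\dots\}$ with $k\le T/2$, trim with $\delta=k^{-2}$. For a ledger at stage $k$ with mass $a$ and distribution function $F$, define its *excess* over the tree as
$$\mathcal E=\int_{\mathbb R}\big(F(y)-aF_k^*(y)\big)_+\,dy .$$
Initially $\mathcal E=0$. Propagation convolves both $F$ and $F_k^*$ with $\sigma$, so it does not increase $\mathcal E$.

Consider the trimming at stage $k$. The new mass is $a'=1+k^{-2}$, and $a-a'\le3k^{-2}$. The distribution function of $m_-$ is $F_-=\min\{F,a'\}$. That of $m'$ is a function $F'\ge F_-$, and $\int(F'-F_-)\,dy$ is the total displacement of mass. At least $k/2$ propagations directly precede this trimming, so (2) gives
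$$\int(F'-F_-)\,dy\le a'\log(1+\delta)+b\,m\big([y^*-b,y^*]\big)\le\frac2{k^2}+\frac{Cb(1+b)}{\sqrt k}.$$
Furthermore,
$$(F_--a'F_k^*)_+\le(F-aF_k^*)_++\min\big\{(a-a')F_k^*,\ a'(1-F_k^*)\big\}.$$
By Chebyshev's inequality, the last term is at most $3\min\{k^{-2},\,kV/(y-kD)^2\}$, whose integral is $12\sqrt{V/k}$.

Since $b=\log(24k^6)$, the trimming increases $\mathcal E$ by at most $C(1+\log k)^2/\sqrt k$. These bounds are summable over the powers of two. Hence $\mathcal E\le C$ at every stage.

*Step 4: Conclusion.* Let $k\in(T/4,T/2]$ be the stage of the last trimming. Let $F$ be the distribution function just after it, and let $a\le1+16/T^2$ be the mass. The final ledger $m_T$ arises from $T-k\ge T/2$ further propagations. By monotonicity and Fubini's theorem, its distribution function satisfies
$$\begin{aligned}F_T(y)&\le\int_y^{y+1}F_T(s)\,ds\\&\le aF_T^*(y+1)+\int_{\mathbb R}\big(F(s)-aF_k^*(s)\big)_+\ p\{s+\tilde S_{T-k}\in[y,y+1]\}\,ds .\end{aligned}$$
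By (2) and Step 3,
$$F_T(y)\le\Phi\Big(\frac{y-TD}{\sqrt{TV}}\Big)+\frac C{\sqrt T}.$$
For large $T$ and a suitable constant $C'$, we therefore have $F_T(y)\le\epsilon$ at $y=\gamma_T(\epsilon)-C'$.

Set $u_i=1$ for the entries of $m_T$ above $y$, and $u_i=0$ for the others. The penalty is $F_T(y)\le\epsilon$. By (2), $m_T$ gives mass at most $C/\sqrt T$ to each unit interval. The cost is thus at most
$$w:=\frac C{\sqrt T}\sum_{l=0}^\infty e^{-y-l}.$$
As $m_T$ certifies $T$ periods, the initial wealth $w$ reaches the target one with probability at least $1-\epsilon$ under every $\mathbb P\in\mathcal P_T$. Rescaling gives $G_T(\epsilon)\ge1/w$, which is (11). ∎
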